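# The Degree Needed for Iterative Byzantine-Resilient Scalar Optimization to Match the Complete Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Vaidya showed that $n$ agents with scalar convex costs, up to $b<n/3$ of them Byzantine, can asymptotically minimize a convex combination of the good agents' costs in which all but $b$ good agents have substantial weight. No algorithm can leave out fewer. Their theorem gives this guarantee only on the complete graph. We ask how many neighbors an agent needs in order to keep it. We consider deterministic iterative algorithms, which carry only an estimate between iterations and do not move away from a unanimous optimum. For fixed $b\ge1$ and one-hop communication, the smallest possible maximum in-degree is $(1+o(1))\big((b+1)n^b\big)^{1/(b+1)}$. The Su–Vaidya algorithm itself, unchanged, keeps its complete-graph guarantee on networks whose degree has this order.**

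**If $k$ good agents may be left out, where $b\le k<n/3$, the required degree is $\Theta(b(n/k)^{b/(b+1)})$ with absolute constants. For fixed $b$, relaying over $\ell$ hops per iteration divides the exponent by exactly $\ell$. The one-hop lower bounds also hold for unanimity-preserving algorithms with unlimited memory that do not know the topology.**

## I. Introduction

In multi-agent optimization, each agent holds a cost function, and the agents seek a common minimizer of an aggregate of these functions. When some agents are Byzantine, the average of the good agents' costs is out of reach. Su and Vaidya [1] therefore grade an algorithm by the convex combinations that it does minimize. A combination is $(\beta,\gamma)$-admissible if at least $\gamma$ good agents have weight at least $\beta$.

Suppose that $\phi\le b$ of the $n$ agents are faulty. It is shown in [1] that $\gamma>n-\phi-b$ is impossible. For scalar costs on the complete graph, a simple iterative algorithm attains

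$$\gamma=n-\phi-b,\qquad \beta=\frac1{2\gamma}.\tag{1}$$

On other networks, the value of $\gamma$ proved in [1] is bounded by the size of the smallest neighborhood. That analysis yields (1) only when every agent hears every other agent. Consensus alone, in contrast, is possible with degree independent of $n$.

This leaves a design question: *how sparse can a network be and still support (1)?* We have not found this question in the literature. The answer is far from both extremes. For one fault, it is $(1+o(1))\sqrt{2n}$ neighbors per agent.

All our results concern scalar costs, asymptotic convergence, and the classes of deterministic algorithms defined in Section III-C.

- For fixed $b$, the least maximum in-degree at which a one-hop iterative algorithm attains (1) is $(1+o(1))((b+1)n^b)^{1/(b+1)}$ (Theorem 2). Undirected networks achieve it. Below this degree, no $\beta>0$ is possible with $\gamma=n-\phi-b$ (Theorem 1).
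- We determine the order of the degree needed for $\gamma=n-\phi-k$, uniformly over $1\le b\le k<n/3$. For fixed $b$, we also determine it for every relay depth (Theorem 3). In particular, on a network of bounded degree, a one-hop iterative algorithm can be forced to ignore a constant fraction of the agents, even when none is faulty.
- For fixed $b$ and large $n$, the algorithm of [1] attains (1) on a directed network of in-degree at most $7(b+1)n^{b/(b+1)}$ (Theorem 4).

The exponent has a simple source. To leave out only $b$ agents, the network must notice every group of $b+1$ dissenters. An agent must disregard up to $b$ dissenting neighbors, so some agent has to hear the whole group. There are about $n^{b+1}$ groups, and $n$ agents of degree $\Delta$ hear about $n\Delta^{b+1}$ of them.

## II. Related Work

**Byzantine-resilient consensus:** Vaidya, Tseng and Liang [2] characterized the networks that admit iterative approximate consensus, and Su and Vaidya [3] treated multi-hop relaying. Lee and Panagou [4] minimize the number of edges subject to maximum robustness for consensus. These conditions concern agreement. They do not control how many agents' inputs count.

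If agents know the topology and may relay without limit, an undirected $(2b+1)$-connected network can simulate the complete graph [5]. A restriction on the algorithms is therefore necessary for our lower bounds.

**Distributed optimization:** Theorem 3 of [1] gives $\gamma=\min_i(d_i+1-\phi_i-b)$, where the good agent $i$ has $d_i$ incoming neighbors, $\phi_i$ of them faulty. To leave out at most $k$ agents, it needs $d_i\ge n-1-k+b$. In [6, Theorem 2], $\gamma$ is the size of the smallest source component of a reduced graph. There, however, $\beta=(2(d_{\max}+1-2b))^{-\tau(n-\phi)}$, where $\tau$ is the number of reduced graphs.

Our class of iterative algorithms is modeled on [7, Section 4.2]. Our indistinguishability argument adapts the necessity arguments of [2], [7]. The closest earlier limitation is due to Sundaram and Gharesifard [8]. They show that large "$b$-local" sets force poor solutions when every neighborhood may contain $b$ faults. Here the *total* number of faults is $b$, and we optimize over the network.

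**Combinatorial and analytic tools:** The muted sets of Section IV-B are the sets at which bootstrap percolation [9] with threshold $b+1$ stalls. The random deletion step in Theorem 1 is the one used for limited packings by Gagarin and Zverovich [10]. Our sharp construction starts from the orthogonality graphs of projective spaces [11], [12], and our relay networks use generalized de Bruijn graphs [13]. Algorithm 1 borrows the idea of letting an exponent tend to infinity from Pólya's method for Chebyshev approximation [14].

## III. Problem Formulation

### A. Network Model

The system is synchronous. The network is a directed graph $G=(\mathcal V,\mathcal E)$ on $n$ agents, without self-loops. Agent $i$ has a set $\mathcal N_i$ of $d_i$ incoming neighbors, and $\Delta(G)=\max_i d_i$. An undirected edge stands for two opposite directed edges. Throughout, $b$ and $k$ are integers with

$$1\le b\le k<n/3,\qquad\text{and}\qquad R\triangleq(n/k)^{b/(b+1)}.$$

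### B. Fault Model

An unknown set $\mathcal A$ of $\phi\le b$ agents is Byzantine. These agents know the whole system, and may send arbitrary and different messages on different links. Missing messages are replaced by a default value. We write $\mathcal H=\mathcal V\setminus\mathcal A$ for the set of good agents and $h=n-\phi$. Note that $h>2k$.

### C. Byzantine-Resilient Optimization over Sparse Networks

Let $\mathcal X\subseteq\mathbb R$ be a nonempty closed interval. As in [1], each cost $f_i:\mathcal X\to\mathbb R$ is convex, has a bounded Lipschitz derivative, and has a nonempty compact set of minimizers.

A probability vector $\alpha$ on $\mathcal H$ is *$(\beta,\gamma)$-admissible* if at least $\gamma$ of its entries are at least $\beta$. Let $X(\beta,\gamma)$ be the union, over all such $\alpha$, of $\arg\min_{\mathcal X}\sum_{i\in\mathcal H}\alpha_if_i$. Agent $i$ maintains an estimate $x_i[t]\in\mathcal X$.

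**Definition 1.** An algorithm is *$k$-inclusive* on $G$ if, for all $\mathcal X$, costs, initial estimates, fault sets and faulty behaviors, and all $i,j\in\mathcal H$,

$$x_i[t]-x_j[t]\to0,\qquad Dist\Big(x_i[t],X\big(\tfrac1{2\gamma},\gamma\big)\Big)\to0,\qquad\text{where }\gamma=h-k.$$

Thus (1) is the case $k=b$. We require one further property of all algorithms.

**(U)** If all good agents have the same cost and start at its unique minimizer, then their estimates stay there, whatever the faulty agents do.

**Definition 2.** An *$\ell$-hop iterative algorithm* on $G$ satisfies (U) on $G$ and uses $\ell$ communication rounds per iteration. In iteration $t$, the messages and the new estimate of agent $i$ are arbitrary functions of $G$, $i$, $t$, $f_i$, $x_i[t-1]$, and the messages received so far in that iteration.

Such an algorithm may be tailored to $G$, and its messages may be of any size. The next class has unlimited memory but no knowledge of the topology.

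**Definition 3.** An *oblivious algorithm* is one deterministic program for all networks with in-degrees at least $2b+1$, and it satisfies (U) on all of them. An agent knows $n$, $b$, its own index, its input and its in-degree. It distinguishes its incoming links only by arbitrary local port numbers. In each round it sends one message on all outgoing links. Memory and message size are unlimited.

The algorithm of [1] is both one-hop iterative and oblivious. Define

$$\Delta_\ell(n,b,k)\triangleq\min\{\Delta(G):\ \text{some $\ell$-hop iterative algorithm is $k$-inclusive on }G\}.$$

**Theorem 1.** *Suppose that an $\ell$-hop iterative algorithm is $k$-inclusive on $G$, even with $1/(2\gamma)$ replaced by an arbitrary $\beta>0$. Then:*

*(a) $(\Delta(G)+1)^\ell\ge\max\{b+1,\ bR/11\}$.*

*(b) If $\ell=1$ and $k=b$, then $\Delta(G)\ge\big((b+1)n^b\big)^{1/(b+1)}$.*

*The same bounds, with $\ell=1$, hold for oblivious algorithms.*

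Let $B_i$ be the set of agents that have a path of length at most $\ell$ to $i$, including $i$ itself.

**Lemma 1.** *Under the hypotheses of Theorem 1, there is no fault set $\mathcal A$ and set $T\subsetneq\mathcal H$ with $|T|>k$ and $|T\cap B_i|\le b$ for all $i\in\mathcal H\setminus T$.*

*Proof.* Suppose there is, and put $S=\mathcal H\setminus T$ and $\mathcal X=[0,1]$. Consider an execution $E$ with fault set $\mathcal A$. The agents of $S$ have cost $x^2/2$ and start at $0$, and those of $T$ have cost $(x-1)^2/2$.

The minimizer of $\sum\alpha_if_i$ is $\sum_{i\in T}\alpha_i$. Since $|S|<h-k$, we have $X(\beta,h-k)\subseteq[\beta,1]$. It therefore suffices to show that the faulty agents can keep $S$ at $0$ forever.

*Iterative algorithms.* In every iteration, let each agent of $\mathcal A$ act as a good agent that begins the iteration with cost $x^2/2$ and estimate $0$. Assume that all of $S$ is at $0$ after iteration $t-1$. Fix $i\in S$ and put $F=T\cap B_i$.

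Let $E'$ be an execution with fault set $F$ in which all good agents have cost $x^2/2$ and start at $0$. By (U), they stay at $0$. In iteration $t$ of $E'$, let $F$ send the messages that it sends in $E$.

Every agent of $B_i\setminus F$ begins iteration $t$ with the same local data in $E$ and $E'$. By induction on $r$, every agent outside $F$ with a path of length at most $\ell-r$ to $i$ has the same local data in both after round $r$. Hence $x_i[t]=0$ in $E$.

*Oblivious algorithms.* Fix $F\subseteq T$ with $|F|=b$. Each $i\in S$ has at most $b$ incoming edges from $T$. Reattach their tails to distinct members of $F$, keeping the port numbers. The resulting network $G'$ has the same in-degrees as $G$.

Let $E'$ be an execution on $G'$ with fault set $F$, in which all good agents have cost $x^2/2$ and start at $0$. We define the faulty messages of $E$ and $E'$ together, round by round. In $E$, the agents of $\mathcal A$ send what they send as good agents in $E'$. In $E'$, each reattached edge carries what its original carries in $E$. The agents of $S$ see the same history in both executions, so they stay at $0$ by (U). ∎

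*Proof of Theorem 1.* (a) Let $Q=(\Delta(G)+1)^\ell$, so that $|B_i|\le Q$, and take $\mathcal A=\emptyset$. A set that meets every $B_i$ in at most $b$ agents has at most $k$ members. Otherwise, a subset of it of size $k+1$ would contradict Lemma 1. In particular, $Q\ge b+1$.

Put $D=eQ/(b+1)$, and select each agent independently with probability $\pi=\frac12D^{-(b+1)/b}$. The expected number of selected $(b+1)$-sets that lie inside some $B_i$ is at most

$$n\binom Q{b+1}\pi^{b+1}\le n(D\pi)^{b+1}=2^{-b}n\pi\le n\pi/2.$$

Delete one agent from each such set. What remains meets every $B_i$ in at most $b$ agents and has expected size at least $n\pi/2$. Hence $k\ge\frac n4D^{-(b+1)/b}$, that is,

$$Q\ge\frac{b+1}e\Big(\frac n{4k}\Big)^{b/(b+1)}\ge\frac{bR}{11}.$$

(b) Let $T$ be any set of $b+1$ agents. If at most $b$ agents $i$ had $T\subseteq\mathcal N_i$, taking them as $\mathcal A$ would contradict Lemma 1. Double counting gives

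$$n\binom{\Delta(G)}{b+1}\ge(b+1)\binom n{b+1}.$$

The claim follows because $\binom{\Delta}{b+1}/\binom n{b+1}\le(\Delta/n)^{b+1}$ for $\Delta\le n$. ∎

## IV. Preliminaries

### A. Valid Global Objectives

Let $\gamma=h-k$ and $X^*=X(\frac1{2\gamma},\gamma)$. For $z\in\mathcal X$, let $g_1\le\dots\le g_h$ be the sorted values of $f_i'(z)$ for $i\in\mathcal H$. Define

$$F(z)\triangleq\frac12g_1+\frac1{2\gamma}\sum_{r=1}^{\gamma}g_r.\tag{2}$$

The convexity assertion below is a case of [1, Lemma 1]. We include a short proof.

**Lemma 2.** *The set $X^*$ is a nonempty bounded interval, and $F(z)>0$ for every $z\in\mathcal X$ with $z>\sup X^*$.*

*Proof.* To the right of all the good agents' minimizers, every good derivative is positive. To the left of them, every good derivative is negative. So every convex combination of good costs attains its minimum, and $X^*$ is nonempty and bounded.

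Since $1/h\ge1/(2\gamma)$, the segment from an admissible vector to the uniform vector consists of admissible vectors. Thus the admissible vectors form a connected set. If $z$ lies strictly between two points of $X^*$, then $\sum\alpha_if_i'(z)$ takes both a nonnegative and a nonpositive value on this set. It therefore vanishes for some admissible $\alpha$, and $z\in X^*$.

Finally, $F(z)$ is the derivative at $z$ of an admissible combination. If $z>\sup X^*$, all minimizers of that combination are less than $z$, so $F(z)>0$. ∎

### B. Muted Sets

**Definition 4.** Given $\mathcal A$, a set $T\subsetneq\mathcal H$ is *muted* if every agent of $\mathcal H\setminus T$ has at most $b$ incoming neighbors in $T$. A network is *$k$-audible* if, for every $\mathcal A$, every muted set has at most $k$ members.

In a $k$-audible network, $d_i\ge2b+1$ for all $i$. Otherwise, making up to $b$ neighbors of $i$ faulty would mute $\mathcal H\setminus\{i\}$.

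A *chain* is an ordered partition of $\mathcal V$ into *cells* of at least $2b+1$ agents. Any two agents in the same cell, or in consecutive cells, are joined by an undirected edge.

**Lemma 3.** *If $G$ contains a chain, then a muted set has at most $b$ members in each cell.*

*Proof.* A muted set with $b+1$ members in a cell contains all good agents of that cell and of the adjacent cells. Each cell has at least $b+1$ good agents. Repeating the argument shows that the set is all of $\mathcal H$, a contradiction. ∎

### C. Byzantine Consensus

We use the averaging step of [1], [2]. In iteration $t$, agent $i$ receives one estimate from each incoming neighbor and discards the $b$ largest and the $b$ smallest. It averages the rest together with $x_i[t-1]$ to obtain $\widetilde x_i[t]$. Every retained value lies in the range of the good estimates. Write

$$e_i[t]=x_i[t]-\widetilde x_i[t],\qquad M[t]=\max_{i\in\mathcal H}x_i[t].$$

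The next lemma is the propagation argument of [2] with perturbations.

**Lemma 4.** *Let $G$ be $k$-audible.*

*(a) Let $\delta,\epsilon\ge0$. Suppose that at time $s$ all good estimates are at most $M$, and more than $k$ of them are at most $M-\delta$. If $e_i[t]\le\epsilon$ for all good $i$ and $s<t\le s+n$, then $M[s+n]\le M+n\epsilon-n^{-n}\delta$.*

*(b) If $e_i[t]\to0$ for all good $i$, then $x_i[t]-x_j[t]\to0$ and $x_i[t]-x_i[t-1]\to0$ for all good $i,j$.*

*Proof.* (a) By induction, $M[s+r]\le M+r\epsilon$. Let

$$T_r=\{i\in\mathcal H:\ x_i[s+r]\le M+r\epsilon-n^{-r}\delta\}.$$

Suppose that a good agent $i$ is in $T_r$ or has $b+1$ incoming neighbors in $T_r$. Then one of the at most $n$ values that it next averages is at most $M+r\epsilon-n^{-r}\delta$. Hence $i\in T_{r+1}$. As $|T_r|>k$, the set $T_r$ is not muted, so it grows strictly until it equals $\mathcal H$.

(b) Let $D[s]$ be the spread of the good estimates. Since $h>2k$, more than $k$ of them lie weakly on one side of the midpoint of their range. Part (a), or its mirror image, gives

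$$D[s+n]\le(1-n^{-n}/2)D[s]+o(1).$$

So $D[s]\to0$. Also, $|x_i[t]-x_i[t-1]|\le D[t-1]+|e_i[t]|$. ∎

**Lemma 5.** *Assume the hypotheses of Lemma 4(b), and let $z\in\mathcal X$. Let $\nu\ge1$ be an integer, let $V[t]=M[t]+o(1)$, and let $\eta_s\ge0$ satisfy $\sum_j\eta_{j\nu}=\infty$. Suppose that, for all large $s$,*

$$V[s+\nu]\le V[s]-\eta_s$$

*whenever all good estimates at times $s,\dots,s+\nu$ exceed $z$. Then $\limsup M[t]\le z$.*

*Proof.* Fix $\epsilon>0$ and let $s$ be large. If $V[s]\ge z+\epsilon$, Lemma 4(b) shows that the displayed decrease applies. If $V[s]<z+\epsilon$, it shows that $V[s+\nu]<z+2\epsilon$. So along the multiples of $\nu$, the sequence $V$ eventually falls below $z+\epsilon$ and then stays below $z+2\epsilon$. Its increments tend to zero, which covers the remaining times. ∎

## V. Byzantine-Resilient Gradient Descent over Sparse Networks

Let $P_{\mathcal X}$ denote projection onto $\mathcal X$. We use two algorithms.

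The first is Algorithm 1 of [1], which we call the *SV algorithm*. Agents send their estimates and their gradients at those estimates. Agent $i$ pools the received gradients with its own and discards the $b$ largest and the $b$ smallest. It lets $\widetilde g_i[t]$ be the midpoint of the range of the rest, and sets

$$x_i[t]=P_{\mathcal X}\big[\widetilde x_i[t]-\lambda[t]\widetilde g_i[t]\big].$$

The stepsizes are nonincreasing, with $\sum\lambda[t]=\infty$ and $\sum\lambda^2[t]<\infty$.

The second algorithm is the tool with which we reach the sharp constant. For $u\ge0$, put

$$a_t(u)=t^{-1/2}\,u^{1+\sqrt{\ln t}}.$$

> **Algorithm 1** (iteration $t$ at a good agent $i$)
>
> - Send $x_i[t-1]$ to the outgoing neighbors.
> - Compute $\widetilde x_i[t]$ as in Section IV-C, and let $g=f_i'(x_i[t-1])$.
> - Set $x_i[t]\leftarrow P_{\mathcal X}\big[\widetilde x_i[t]-\operatorname{sgn}(g)\,a_t(|g|)\big]$.

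Both algorithms satisfy (U), and both are one-hop iterative and oblivious.

**Theorem 2 (main result).** *For fixed $b\ge1$ and $n\to\infty$,*

$$\Delta_1(n,b,b)=(1+o(1))\big((b+1)\,n^b\big)^{1/(b+1)}.$$

*The upper bound is attained by Algorithm 1 on undirected networks.*

**Theorem 3.** *For all $1\le b\le k<n/3$ and $\ell\ge1$, with $R=(n/k)^{b/(b+1)}$,*

$$\frac{bR}{22}\le\Delta_1(n,b,k)\le70\,bR,$$

$$\frac12\Big(\frac{bR}{11}\Big)^{1/\ell}\le\Delta_\ell(n,b,k)\le155\,b^2\,(70\,bR)^{1/\ell}.$$

*The upper bounds are attained on undirected networks.*

**Theorem 4.** *For fixed $b\ge1$ and all sufficiently large $n$, there is a directed network with $\Delta(G)\le7(b+1)n^{b/(b+1)}$ on which the SV algorithm is $b$-inclusive.*

## VI. Main Analysis

The lower bounds in Theorems 2 and 3 follow from Theorem 1. Section VI-A reduces the upper bounds to the construction of audible networks. Sections VI-B and VI-C give the constructions, and Section VI-D proves Theorem 4.

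Both algorithms commute with the reflection $x\mapsto-x$. By Lemma 2, once consensus is known, it suffices to prove that

$$\limsup_{t\to\infty}M[t]\le z\quad\text{for every }z\in\mathcal X\text{ with }F(z)>0.\tag{3}$$

We will also use the following fact: if $z\in\mathcal X$ and $P_{\mathcal X}[y]>z$, then $P_{\mathcal X}[y]\le y$.

### A. Convergence on Audible Networks

**Proposition 1.** *Algorithm 1 is $k$-inclusive on every $k$-audible network.*

*Proof.* For fixed $u>u'\ge0$ and a fixed integer $r\ge0$,

$$a_t(u)=t^{-1/2+o(1)},\qquad a_{t+r}(u')/a_t(u)\to0.\tag{4}$$

The gradients are bounded and $\widetilde x_i[t]\in\mathcal X$, so $e_i[t]\to0$. Lemma 4(b) gives consensus.

Let $F(z)>0$. By (2), $g_1+g_\gamma>0$. Hence $u=g_\gamma$ exceeds $u'=\max\{0,-g_1\}$. Suppose that all good estimates at times $s,\dots,s+n+1$ exceed $z$, and put

$$\epsilon=\max_{s<t\le s+n+1}a_t(u').$$

By convexity, every good gradient in this period is at least $-u'$, so $e_i[t]\le\epsilon$. At least $h-\gamma+1=k+1$ good agents have gradient at least $u$. For these agents, $e_i[s+1]\le-a_{s+1}(u)$.

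Apply Lemma 4(a) at time $s+1$, with $M=M[s]+\epsilon$ and $\delta=a_{s+1}(u)$. For large $s$, (4) gives

$$M[s+n+1]\le M[s]+(n+1)\epsilon-n^{-n}a_{s+1}(u)\le M[s]-\tfrac12n^{-n}a_{s+1}(u).$$

Lemma 5, with $V=M$ and $\nu=n+1$, now yields (3). ∎

### B. Achievability of the Sharp Degree

The proof of Theorem 1(b) shows that every set of $b+1$ agents needs $b+1$ common listeners. Only one of those listeners is sure to be good. The construction below makes that one listener enough.

*Proof of Theorem 2.* Let $q>b$ be an odd prime. A *point* is a one-dimensional subspace of $\mathbb F_q^{b+2}$, and orthogonality refers to the standard bilinear form. There are $(1+o(1))q^{b+1}$ points. Each hyperplane $p^\perp$ contains $(1+o(1))q^b$ of them, which is at most a $1/q$ fraction.

Call $p$ *isotropic* if $p\subseteq p^\perp$. The quadratic form $x\cdot x$ does not vanish identically on any $p^\perp$. Otherwise polarization would give $p^\perp\subseteq p$, which is impossible since $\dim p^\perp\ge2$. A nonzero quadratic polynomial vanishes on at most a $2/q$ fraction of the vectors. Thus there are $O(q^b)$ isotropic points in all, and $O(q^{b-1})$ in each hyperplane.

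*The network.* Give each point $p$ a *core* of agents labeled $p$. The core has $2b+1$ agents if $p$ is isotropic, and $b+1$ otherwise. This uses $n_q=(1+o(1))(b+1)q^{b+1}$ agents. Choose the largest prime $q$ with $n_q\le n$. The ratio of consecutive primes tends to one, so $n-n_q=o(n)$.

Label the remaining agents by independent uniformly random points. The number of their labels in a given hyperplane is binomial, with mean at most $(n-n_q)/q$. The Chernoff bound states that $\Pr[Z\ge s]\le2^{-s}$ for a binomial $Z$ and $s\ge6\mathbb EZ$. There are fewer than $n$ hyperplanes. So for some labeling, every hyperplane receives at most $6(n-n_q)/q+\log_2n=o(q^b)$ of these labels. Fix such a labeling.

Join two distinct agents when their labels are orthogonal. Next, pack the cores and the remaining single agents greedily into cells of size between $2b+1$ and $6b+1$, without splitting a core. Add a chain on these cells. The maximum degree is at most

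$$(1+o(1))(b+1)q^b=(1+o(1))\big((b+1)n^b\big)^{1/(b+1)}.$$

*Audibility.* Suppose that a muted set $T$ contains $b+1$ agents, with labels $p_0,\dots,p_b$. Call a point $p$ *covered* if at least $b+1$ members of $T$ have labels orthogonal to $p$.

If $p$ is covered, every good agent in its core belongs to $T$. By Lemma 3, this core then has at most $b$ good agents. Hence $p$ is not isotropic, and its core contains a faulty agent. In particular,

$$\text{at most $b$ points are covered.}\tag{5}$$

Let $U$ be the span of $p_0,\dots,p_b$. Every point of $U^\perp$ is covered. If $\dim U\le b$, there are at least $q+1$ such points, contradicting (5).

So $\dim U=b+1$, and $p=U^\perp$ is a covered point. As $p$ is not isotropic, it does not lie in $U$. Thus $p_0,\dots,p_b,p$ are linearly independent. The core of $p$ contains a good agent, and this agent belongs to $T$.

We now have $b+2$ members of $T$ with independent labels. Omitting each in turn gives $b+2$ distinct hyperplanes, and hence $b+2$ distinct covered points. This again contradicts (5).

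The network is therefore $b$-audible, and Proposition 1 completes the proof. ∎

### C. Trading Degree for Inclusion and Relay Depth

*Proof of Theorem 3. One hop.* Start with a chain of $N=\lfloor n/(2b+1)\rfloor$ cells, each of size at most $4b+1$. Let $s=\lfloor k/b\rfloor$, so that $1\le s\le N$. Let $m\ge b+1$ be the largest integer with $s\binom m{b+1}\le N$.

Independently of the cells, partition the agents into $sm$ *blocks* of size at most $\lceil n/(sm)\rceil$. Arrange the blocks in $s$ *clusters* of $m$ blocks each. To every set of $b+1$ blocks within a cluster, assign a cell of its own. Join each agent of that cell to all other agents in those blocks.

A set $T$ with $|T|>k\ge sb$ has $b+1$ members in one cluster. They lie in some $b+1$ blocks of that cluster. If $T$ were muted, it would contain all good agents of the assigned cell, contradicting Lemma 3. So this network, which we call $G_1$, is $k$-audible.

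To bound its degree, put $Y=(b+1)n/(sm)$. An agent has at most $3(4b+1)$ neighbors in the chain, and at most $Y+b+1$ as a member of an assigned cell. As a member of a block, it has at most

$$(4b+1)\binom{m-1}b\le\frac{(4b+1)(b+1)N}{sm}\le2Y$$

neighbors. By the maximality of $m$,

$$\Big(\frac{e(m+1)}{b+1}\Big)^{b+1}\ge\binom{m+1}{b+1}>\frac Ns\ge\frac n{6k}.$$

Using $m\ge\frac23(m+1)$ and $s\ge k/(2b)$, we get $Y\le3e\sqrt6\,bR\le20bR$. Since $R\ge\sqrt3$,

$$\Delta(G_1)\le3Y+17b\le70bR.$$

Proposition 1 gives the first upper bound.

*Several hops.* For a block $B$, let $\mathcal Q_B$ consist of the cells that meet $B$ and the cells assigned to sets of blocks containing $B$. Then

$$|\mathcal Q_B|\le|B|+\binom{m-1}b\le70bR.$$

Each cell belongs to at most $(4b+1)+(b+1)\le7b$ of the sets $\mathcal Q_B$.

Put $\varrho=(70bR)^{1/\ell}$ and $r=\lceil\varrho\rceil$. Identify $\mathcal Q_B$ with the integers modulo $|\mathcal Q_B|$, and link $u$ to $ru+j$ for $0\le j<r$. Each residue arises from exactly $r$ pairs $(u,j)$, so the resulting undirected graph has degree at most $2r\le4\varrho$. In $\ell$ steps, $u$ reaches $r^\ell$ consecutive residues, so the diameter is at most $\ell$.

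Let $G_\ell$ consist of the chain together with all edges between agents of linked cells. Then

$$\Delta(G_\ell)\le(4b+1)(28b\varrho+3)\le155b^2\varrho.$$

The endpoints of any edge of $G_1$ lie in the same cell, or in cells joined by a path of at most $\ell$ links or chain steps. In the first case they are adjacent in $G_\ell$.

In the second case, the sender passes its value to the whole next cell on the path. The value is then forwarded from cell to cell, and each agent takes the majority of the copies it receives, or a default value if there is none. Every cell has a strict good majority, so a good sender's value arrives intact.

Thus $\ell$ rounds on $G_\ell$ simulate an iteration of Algorithm 1 on $G_1$ with the same fault set. The simulation is a $k$-inclusive $\ell$-hop iterative algorithm. ∎

### D. The SV Algorithm on a Sparse Network

Proposition 1 does not apply to the SV algorithm. For that algorithm we need a quantitative form of audibility: the listeners of a set $T$ must have a share of at least $(|T|-b)/\gamma$ in the motion of the consensus value. Throughout this subsection, $k=b$, $\gamma=h-b$, and $n$ is large.

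**The network.** Let $c=40b$, $m=\lfloor(n/c)^{1/(b+1)}\rfloor$ and $N=m^{b+1}$. Then $cN\le n\le(c+1)N$. Partition the agents into $N$ cells of size $c$ or $c+1$, indexed by $a=(a_0,\dots,a_b)\in\mathbb Z_m^{b+1}$.

For $r\in\mathbb Z_m$, *block $r$* is the union of the $m^b$ cells with $a_1-a_0=r$. Cell $a$ *hears* blocks $a_0,\dots,a_b$. That is, the incoming neighbors of each of its agents are all other agents in those blocks. The in-degree is at most

$$(b+1)(c+1)m^b\le7(b+1)n^{b/(b+1)}.$$

For $T\subseteq\mathcal H$, let $\Gamma(T)$ be the union of the cells whose heard blocks together contain at least $b+1$ members of $T$. Call a block *heavy* if it alone contains at least $b+1$ members of $T$.

The network is $b$-audible. Indeed, suppose that $T$ is muted and $|T|>b$. Then $\Gamma(T)$ is nonempty, and all its good agents lie in $T$. Hence some block $r$ is heavy. Every block contains a cell with $a_0=r$, so every block is heavy. It follows that $\Gamma(T)=\mathcal V$ and $T=\mathcal H$, a contradiction.

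**A comparison operator.** For $v\in\mathbb R^{\mathcal V}$, define

$$\Psi_i(v)=\frac{v_i+\text{(the sum of the $d_i-2b$ smallest $v_j$ with $j\in\mathcal N_i$)}}{d_i-2b+1}.$$

Each $\Psi_i$ is a minimum of averages. So $\Psi$ is superadditive and positively homogeneous, and it commutes with adding a constant. Moreover, for every real $V$ and every good $i$,

$$x_j[t-1]\le V-v_j\ \text{ for all }j\in\mathcal H\quad\Longrightarrow\quad\widetilde x_i[t]\le V-\Psi_i(v).\tag{6}$$

To see this, call $V$ minus a received value its *deficit*. The $r$-th smallest retained deficit is the $(b+r)$-th smallest received deficit. At least $r$ good neighbors have deficits no larger than it. It is therefore at least the $r$-th smallest $v_j$ with $j\in\mathcal N_i$.

Below, vector inequalities are entrywise, and a scalar stands for a constant vector.

**Lemma 6.** *Let $\Gamma$ be a union of $\rho N$ cells, and put $\mu(\rho)=\max\{0.8\rho,\ 1-1.25(1-\rho)\}$. There is a vector $v$ with $\Psi(v)+\mathbf 1_\Gamma\ge v+\mu(\rho)$.*

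*Proof.* Let $y$ be constant on each cell. Define $(Wy)_a$ as the mean of $y$ over the cells in the blocks heard by $a$.

The shift $a\mapsto a+(1,\dots,1)$ maps each block to itself and shifts the indices of the heard blocks by one. Hence the mean of $Wy$ over the cells of any one block equals the mean $\bar y$ of $y$ over all cells. Consequently,

$$W^2y=\bar y.$$

Each heard cell supplies between $c-1$ and $c+1$ incoming neighbors. Put $\theta=0.9$ and $\epsilon=1/200$. Then $(c-1-2b)/(c+1)\ge\theta$, and $1/(d_i-2b+1)\le\epsilon$ for large $n$. It follows that, for $y\ge0$,

$$\Psi(y)\ge\theta Wy,\qquad\Psi(-y)\ge-\epsilon y-\theta^{-1}Wy.\tag{7}$$

First take $v=\mathbf 1_\Gamma+\theta W\mathbf 1_\Gamma$. The first inequality in (7) gives

$$\Psi(v)+\mathbf 1_\Gamma\ge v+\theta^2\rho\ge v+0.8\rho.$$

Alternatively, let $u=1-\mathbf 1_\Gamma$, $\kappa=1/(1-\epsilon)$ and $y=\kappa u+\kappa^2\theta^{-1}Wu$. Then

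$$\epsilon y+\theta^{-1}Wy+u=y+\kappa^2\theta^{-2}(1-\rho).$$

Since $\kappa^2\theta^{-2}\le1.25$, the second inequality in (7) shows that $v=-y$ satisfies

$$\Psi(v)+\mathbf 1_\Gamma\ge v+1-1.25(1-\rho).$$

Choose the better of the two vectors. ∎

**Lemma 7.** *For every $T\subseteq\mathcal H$, there is a vector $v^T$ with*

$$\Psi(v^T)+\mathbf 1_{\Gamma(T)}\ge v^T+\frac{\max\{|T|-b,\,0\}}\gamma.$$

*Proof.* If $|T|\le b$, take $v^T=0$. Otherwise, let $\Gamma(T)$ consist of $\rho N$ cells. By Lemma 6, it suffices to prove that $\mu(\rho)\ge(|T|-b)/\gamma$.

Let $\omega m$ be the number of heavy blocks. Every cell for which block $a_0$ or block $a_1$ is heavy lies in $\Gamma(T)$, so $\rho\ge1-(1-\omega)^2$. Note also that $(c-2b)N\le\gamma\le(c+1)N$.

*Case 1: $\omega\ge1/2$.* Each block that is not heavy has at least $cm^b-2b$ good agents outside $T$. Hence

$$1-\frac{|T|-b}\gamma=\frac{h-|T|}\gamma\ge0.9(1-\omega)\ge1.25(1-\omega)^2\ge1-\mu(\rho).$$

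*Case 2: $0<\omega<1/2$.* Here $\rho\ge1.5\omega$, so $\mu(\rho)\ge1.2\omega$. Since $m\le m^b\le\omega N$,

$$|T|\le\omega(c+1)N+bm\le\omega(c+1+b)N.$$

Thus $|T|/\gamma\le\frac{42}{38}\omega\le\mu(\rho)$.

*Case 3: $\omega=0$.* The set $T$ meets at least $|T|/b$ blocks. For each such block $r$, list $b+1$ distinct members of $T$, the first of them in block $r$. Their block indices form the index of a cell in $\Gamma(T)$ with $a_0=r$. So $\rho\ge|T|/(bN)$, and

$$\mu(\rho)\ge\frac{0.8|T|}{bN}\ge\frac{|T|}\gamma.\qquad∎$$

*Proof of Theorem 4.* The retained gradients lie in the range of the good gradients, so $e_i[t]\to0$. Lemma 4(b) gives consensus. It remains to prove (3).

Fix $z$ with $F(z)>0$, and rank the good agents by $f_i'(z)$. For $2\le r\le h$, let $T_r$ be the set of agents of rank at least $r$, and let $\delta_r=g_r-g_{r-1}\ge0$. Put

$$w=g_1+\frac12\sum_{r=2}^h\delta_r\mathbf 1_{\Gamma(T_r)},\qquad v=\frac12\sum_{r=2}^h\delta_rv^{T_r}.$$

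We have $|T_r|-b=\gamma-r+1$. Lemma 7 and the superadditivity of $\Psi$ give

$$\Psi(v)+w\ge v+g_1+\frac1{2\gamma}\sum_{r=2}^\gamma(\gamma-r+1)\delta_r=v+F(z).\tag{8}$$

Adding a constant to $v$ preserves (8), so we may assume that $v\ge0$.

Suppose that all good estimates at times $t-1$ and $t$ exceed $z$. Then the gradient of each good agent $j$ in iteration $t$ is at least $f_j'(z)$. The smallest gradient retained by a good agent $i$ is at least $g_1$. If $i\in\Gamma(T_r)$, its pool contains the gradients of $b+1$ members of $T_r$, so the largest retained gradient is at least $g_r$. The sets $\Gamma(T_r)$ are nested, and therefore

$$\widetilde g_i[t]\ge w_i.$$

Define $V[t]=\max_{j\in\mathcal H}\big(x_j[t]+\lambda[t+1]v_j\big)$, so that $V[t]=M[t]+o(1)$. By (6) and (8),

$$x_i[t]\le V[t-1]-\lambda[t]\big(\Psi_i(v)+w_i\big)\le V[t-1]-\lambda[t]v_i-\lambda[t]F(z).$$

Since $\lambda[t+1]\le\lambda[t]$ and $v\ge0$, it follows that $V[t]\le V[t-1]-\lambda[t]F(z)$. Lemma 5 with $\nu=1$ yields (3). ∎

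## VII. Discussion

For fixed $b$, one-hop iterative algorithms can keep the complete-graph guarantee of [1] with degree of order $n^{b/(b+1)}$, and with no smaller order. For fixed $b$, Theorem 3 also shows that bounded degree suffices exactly when the relay depth is $\Omega(\log(n/k))$.

The obstruction concerns the load on the busiest agent rather than the number of edges. Joining $2b+1$ hubs to every agent gives a $b$-audible network with $O(bn)$ edges, since a muted set of $b+1$ or more agents would contain all good hubs, and then all good agents.

Open problems:

- We found the leading constant only for $k=b$ and $\ell=1$. For $k>b$, the counting in Theorem 1(b) becomes a Turán-type problem for $(b+1)$-uniform hypergraphs.
- Theorem 4 determines the order of the degree for the SV algorithm when $k=b$. We do not know its best constant, or whether that algorithm attains the trade-off of Theorem 3 for all $k$.
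- Our convergence statements are asymptotic, and the analysis of Algorithm 1 gives no useful rate. It would be valuable to attain the degree of Theorem 2 with a fast iterative algorithm.
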